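# Upper bounds on the average silhouette width with guaranteed accuracy

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Sträng and Dinh bound the maximum average silhouette width (ASW) of a dataset in $O(n^2\log n)$ time and leave open how loose their bound can be. We give deterministic upper bounds with guaranteed accuracy for all metric data. If every cluster must contain a fixed fraction of the points, then for any fixed $\varepsilon>0$ we compute a bound within $\varepsilon$ of the true maximum in $O(n^2)$ time, for entries of $n^{o(1)}$ bits. The earlier bound can be off by $1/2-o(1)$ in this setting. For a fixed number of clusters of arbitrary sizes, we reach accuracy $\varepsilon$ in polynomial time. Without any constraints, we compute in $O(n^2\log n)$ time a bound that never exceeds the earlier one and whose distance from 1 is correct up to a factor of 21. For the earlier bound, this factor can grow linearly with $n$. Finally, we prove that arbitrary accuracy is NP-hard if the minimum cluster size is only $n^{1-\delta}$, or if the triangle inequality is dropped.

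## 1. Introduction

The silhouette width [2] compares a point's mean distance to its own cluster with its mean distance to the nearest other cluster. Its average, the ASW, is a standard score for clusterings of unlabeled data. A low score may be caused by the clustering or by the data, and telling these apart requires some knowledge of the best score that the data allow.

Sträng and Dinh [1] obtain an upper bound on this optimum by maximizing each point's silhouette separately and averaging the results. Different points may need incompatible clusterings to reach their maxima. A large gap between an observed ASW and their bound is therefore inconclusive. They name tighter bounds and an understanding of this gap as open problems, which leads to our research question.

> *Question: When can we efficiently compute an upper bound on the* ASW *that is provably close to the true maximum?*

Write $\mathrm{OPT}_m$ for the maximum ASW when all clusters have at least $m$ points, and $\mathtt{UB}_m$ for the bound of [1]. Our contributions are as follows. The first three concern metric data.

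- For fixed $\alpha,\varepsilon>0$ and $m\ge\alpha n$, we compute $U$ with $\mathrm{OPT}_m\le U\le \mathrm{OPT}_m+\varepsilon$ in $O(n^2)$ time, provided the entries have $n^{o(1)}$ bits. For a fixed number of clusters and any $m$, the same accuracy takes polynomial time (Theorem 2).
- For the unconstrained problem, we compute in $O(n^2\log n)$ time a number $U$ with $\mathrm{OPT}_1\le U\le\mathtt{UB}_1$ and $1-\mathrm{OPT}_1\le21(1-U)$ (Theorem 1).
- We show that the bounds of [1] satisfy neither kind of guarantee (Section 5.1).
- Unless P = NP, accuracy $\varepsilon$ for every $\varepsilon>0$ is impossible when $m\le n^{1-\delta}$ (Theorem 3), and neither guarantee extends to general dissimilarities (Proposition 5).

Section 2 discusses related work, and Section 3 collects preliminaries. Section 4 derives the bounds, Section 5 evaluates them, and Section 6 concludes. Table 1 lists the main notation.

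**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $D(i,A)$ | Mean of $\Delta_{ij}$ over $j\in A$, including $j=i$ if $i\in A$ |
| $\ell(i)$ | Loss $1-s(i)$ of point $i$ |
| $\mathrm{OPT}_m$ | Maximum ASW with all cluster sizes at least $m$ |
| $\mathrm{OPT}_{K,m}$ | The same with exactly $K$ clusters |
| $\mathtt{UB}_m$ | Upper bound of [1] |

## 2. Related work

The closest work is [1]. Let $q(i,k)$ be the mean distance from $i$ to its $k-1$ nearest neighbors, divided by its mean distance to the other $n-k$ points, and let $q(i,1)=1$. The main result of [1] is

$$\mathrm{OPT}_m\le\mathtt{UB}_m:=1-\frac1n\sum_i\ \min_{m\le k\le n-m}q(i,k).$$

We know of no later improvement and of no earlier approximation guarantee for the maximum ASW.

*Silhouette optimization and estimation.* The algorithms of [3,4] find local optima. Sarpe et al. [6] estimate the silhouette of a given metric clustering, using the weighted sampling of Chechik et al. [5]. We use the same kind of sampling, and our Lemma 1 is a variant of [6, Lemma 2].

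*Separation on average.* Daniely et al. [7] and Ahmadi et al. [8] give algorithms and hardness results for clusterings in which every point is, on average, closest to its own cluster. An ASW-optimal clustering need not have this property.

*Techniques.* Our unconstrained bound adapts the primal–dual ball-covering method of Charikar and Panigrahy [9]. Guessing a sample and rounding a linear program goes back to Arora et al. [10], and sampling schemes for metric clustering appear in [11]. Our compression step combines density nets [13] with weak regularity [14,15]. The hardness proofs represent graph edges as data points, as was done for $k$-means in [16], and use the idea of fall colorings [17].

## 3. Preliminaries

The dataset is $\{1,\dots,n\}$ with $n\ge4$, and $1\le m\le n/2$. Running times count arithmetic operations and comparisons.

**Definition 1** (Dissimilarity matrix). A **dissimilarity matrix** $\Delta$ is symmetric and non-negative, with zero diagonal and no zero row. It is **metric** if it satisfies the triangle inequality. Distinct points may be at distance zero.

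For metric $\Delta$, we repeatedly use $|D(i,A)-D(j,A)|\le\Delta_{ij}$.

**Definition 2** (Silhouette). A **clustering** is a partition into $K\ge2$ non-empty clusters. For $i$ in a cluster $C$ with $|C|>1$, put

$$a(i)=D(i,C\setminus\{i\}),\qquad b(i)=\min_{C'\ne C}D(i,C'),\qquad s(i)=\psi(a(i),b(i)),$$

where $\psi(a,b)=(b-a)/\max\{a,b\}$ and $\psi(0,0)=0$. Singletons have $s(i)=0$. The **ASW** is the mean of the $s(i)$, and the **loss** of $i$ is $\ell(i)=1-s(i)$.

Note that $a(i)\ge D(i,C)$. Also, if $a(i)\ge\lambda b(i)$ with $\lambda\in[0,1]$, then $\ell(i)\ge\lambda$.

**Lemma 1.** *If $a,b,a',b'>0$, $|a'/a-1|\le e$ and $|b'/b-1|\le e$, then $|\psi(a',b')-\psi(a,b)|\le4e$.*

**Proof.** This is trivial for $e\ge1/2$. As a function of $z=\ln(b/a)$, $\psi$ equals $\operatorname{sign}(z)(1-\exp(-|z|))$, which is 1-Lipschitz. For $e<1/2$, $z$ changes by at most $\ln\frac{1+e}{1-e}\le4e$. □

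Section 4.2 relies on two published results.

**Fact 1** (Dependent rounding [12]). For every $x\in[0,1]^{n\times K}$ there is a random $X\in\{0,1\}^{n\times K}$ with $\mathbb EX=x$ and the following properties. Each row or column sum of $X$ is the floor or ceiling of the corresponding sum of $x$. Two distinct entries in the same column have non-positive covariance.

**Fact 2** (Weak regularity [15, Theorem 2.1]). Given $M\in[-1,1]^{n\times n}$ and $\gamma>0$, a deterministic algorithm finds in $\gamma^{-O(1)}n^2$ time a matrix $A=\sum_kc_k\mathbf 1_{S_k}\mathbf 1_{T_k}^\top$ with $O(\gamma^{-16})$ terms, together with the sets $S_k,T_k$, such that $\|M-A\|\le\gamma n$ in spectral norm.

## 4. Data-dependent upper bounds with guarantees

Throughout this section, $\Delta$ is metric. We start with the unconstrained problem. The idea is that a cluster with small loss must be surrounded by a region that contains few points of small loss. We express this through linear constraints on point weights.

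**Definition 3.** Let $B(c,\rho)=\{j:\Delta_{cj}<\rho\}$. This ball is **admissible** if $2\le|B(c,\rho)|\le n-1$. Its **price** is

$$W(c,\rho)=\frac{13}{4\rho}\sum_{j\in B(c,\rho)}\Delta_{cj}+|B(c,3\rho)\setminus B(c,\rho)|.$$

A vector $y\in[0,1]^n$ is **feasible** if $\sum_{j\in B(c,\rho)}y_j\le W(c,\rho)$ for every admissible ball. An admissible ball is **tight** if equality holds. A feasible $y$ is **saturated** if every $j$ has $y_j=1$ or lies in a tight ball.

**Lemma 2.** *If an admissible ball $B=B(c,\rho)$ is a cluster of a clustering, then $\sum_{j\in B}\ell(j)\le\frac{13}{4\rho}\sum_{j\in B}\Delta_{cj}$.*

**Proof.** For $j\in B$, put

$$u_j=\Delta_{cj}/\rho<1,\qquad S=\sum_{j\in B}u_j,\qquad v_j=u_j+\frac{S-u_j}{|B|-1}.$$

Then $v_j\ge u_j$ and $\sum_jv_j=2S$. The triangle inequality gives $a(j)\le v_j\rho$ and $b(j)\ge(1-u_j)\rho$. It suffices to show $\ell(j)\le v_j+\frac54u_j$. We drop the index $j$ and use that the loss increases with $a/b$.

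If $v\le1-u$, then $\ell\le\frac v{1-u}=v+u\frac v{1-u}\le v+u$.

Otherwise $\ell\le2-(1-u)/v$. This is at most $v+\frac54u$ exactly when $(1-v)^2+u(\frac54v-1)\ge0$. That is clear for $v\ge4/5$. For $v<4/5$, using $u\le v$, the expression is at least $(1-v)^2+v(\frac54v-1)=(\frac32v-1)^2$. □

**Proposition 1.** *For every feasible $y$ and every clustering, $\sum_jy_j\le21\sum_j\ell(j)$.*

**Proof.** In each cluster $C$, choose a member $c$ of minimum loss. Call $C$ *good* if $\ell(c)<1/21$. In that case $|C|\ge2$, $R:=b(c)>0$ and $a(c)=\ell(c)R<R/21$. For a good cluster, put

$$\rho=\tfrac{10}{63}R,\qquad B_C=B(c,\rho),\qquad H_C=B(c,3\rho)=B(c,\tfrac{10}{21}R).$$

The ball $B_C$ is admissible, because another member of $C$ is within $a(c)<\rho$ of $c$, and some point is at distance at least $R$ from $c$.

The sets $H_C$ are pairwise disjoint. Indeed, suppose that $H_C$ meets $H_{C'}$, where $C'$ has parameters $c'$ and $R'\le R$. Then

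$$R\le D(c,C')\le\Delta_{cc'}+a(c')<\tfrac{20}{21}R+\tfrac1{21}R,$$

a contradiction.

Apply feasibility to each $B_C$, and use $y_j\le1$ for all other points. This gives $\sum_jy_j\le\sum_j\chi_j$, where $\chi_j=13\Delta_{cj}/(4\rho)$ on $B_C$, $\chi_j=2$ on $H_C\setminus B_C$, and $\chi_j=1$ outside all the sets $H_C$. We compare $\chi$ with $21\ell$ on four groups of points.

1. *Points $j\in H_C\setminus C$ for a good $C$.* If $j$ belongs to $C'$, then $D(j,C')\ge R-\Delta_{cj}>\frac{11}{21}R$, while $b(j)\le\Delta_{cj}+a(c)<\frac{11}{21}R$. Thus $\ell(j)\ge1$, whereas $\chi_j\le13/4$.

2. *The set $C\cap B_C$ for a good $C$.* These are the members of $C$ nearest to $c$, so their mean distance from $c$ is at most $D(c,C)\le\ell(c)R$. The mean of $\chi$ on this set is therefore at most $\frac{13}4\cdot\frac{63}{10}\ell(c)\le21\ell(c)$. Every member has loss at least $\ell(c)$.

3. *The remaining points $j$ of a good $C$.* Here $\chi_j\le2$ and $u:=\Delta_{cj}/R\ge10/63$. We have $a(j)\ge(u-\frac1{21})R$ and $b(j)\le(1+u)R$. Hence $\ell(j)\ge\frac{u-1/21}{1+u}\ge\frac7{73}>\frac2{21}$.

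4. *The remaining points of clusters that are not good.* Here $\chi_j=1$ and $\ell(j)\ge1/21$.

Summing over the groups proves the claim. □

**Proposition 2.** *For every saturated $y$ there is a clustering with $\sum_j\ell(j)\le\sum_jy_j$.*

**Proof.** For each $j$ with $y_j<1$, choose a tight ball containing $j$. Scan these balls by non-increasing radius, and keep a ball if it is disjoint from those already kept. Every scanned ball meets a kept ball $B(c,\rho)$ of at least its own radius, and so lies in $B(c,3\rho)$.

Take the kept balls as clusters and make every other point a singleton. There are at least two clusters, since no admissible ball contains all points. A singleton $j$ has loss 1, and either $y_j=1$ or $j\in B(c,3\rho)\setminus B(c,\rho)$ for a kept ball. By Lemma 2 and tightness,

$$\sum_j\ell(j)\le\sum_{\text{kept}}W(c,\rho)+\sum_{j\text{ singleton}}y_j=\sum_jy_j.\qquad\square$$

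### 4.1. Algorithm

Call an admissible ball $B(c,\rho)$ a *candidate* if $\rho$ equals $\Delta_{cj}$ or $\Delta_{cj}/3$ for some $j$. Rounding an admissible radius up to the next such value changes neither $B(c,\rho)$ nor $B(c,3\rho)$, and it does not increase the price. It is therefore enough to enforce feasibility on the $O(n^2)$ candidates.

**Algorithm 1:** Global upper bound.

**Input:** a metric dissimilarity matrix $\Delta$.

1. Set the slack of every candidate to its price.
2. For $i=1,\dots,n$, let $y_i$ be the minimum of 1 and the slacks of the candidates containing $i$. Subtract $y_i$ from those slacks.
3. Build the clustering $\mathcal C$ of Proposition 2.
4. **Return** $\mathcal C$ and $U=\min\{\mathtt{UB}_1,\ 1-\frac1{21n}\sum_iy_i\}$.

**Theorem 1.** *Algorithm 1 runs in $O(n^2\log n)$ time, and*

$$\mathrm{OPT}_1\le U\le\mathtt{UB}_1,\qquad1-\mathrm{OPT}_1\le1-\mathrm{ASW}(\mathcal C)\le21\,(1-U).$$

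**Proof.** Slacks remain non-negative. After iteration $i$, either $y_i=1$ or a ball containing $i$ is tight, and that ball stays tight. So $y$ is saturated, and the inequalities follow from Propositions 1 and 2 and the bound of [1].

After sorting the rows of $\Delta$, prefix sums give all prices and $\mathtt{UB}_1$. For each center, store the slacks in a segment tree ordered by radius. The candidates containing $i$ form a suffix, so iteration $i$ needs one suffix minimum and one suffix subtraction per center. Each costs $O(\log n)$. Step 3 scans at most $n$ balls, in $O(n)$ time each. □

### 4.2. Extension to constrained solution spaces

We now obtain arbitrary accuracy when the number of clusters is bounded. We first approximate the optimum by a family of linear programs. We then compress the data so that this family becomes small.

Fix $K\ge2$ and a rational $\gamma\in(0,1/10]$, and put $t=\lceil K/\gamma^2\rceil$. Until Theorem 2, assume that all off-diagonal entries are positive. The *size grid* starts at $t$ and continues by $N\mapsto\lfloor(1+\gamma)N\rfloor+1$, up to $n$.

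**Definition 4** (Sketch). A sketch describes one cluster and has a **profile** $p$. There are two kinds.

- An **explicit** sketch is a set $H$ with $m\le|H|\le t$. Its profile is $p(i)=D(i,H\setminus\{i\})$, which is defined unless $H=\{i\}$.
- A **sampled** sketch consists of a point $c$, a set $H$ of $t$ points, points $j_1,\dots,j_t\ne c$, a number $N$ in the size grid, and $r=(1-\gamma)^k\max_{h\in H}\Delta_{ch}$ for an integer $0\le k\le\lceil\gamma^{-1}\ln n\rceil$. Its profile is

$$p(i)=\max\Big\{r,\ \Delta_{ic}+\frac rt\sum_{u=1}^t\frac{\Delta_{ij_u}-\Delta_{ic}}{\Delta_{cj_u}}\Big\}.$$

Consider a tuple of $K$ sketches, indexed by $I$. Define the predicted silhouettes

$$\sigma_{iI}=\psi\big(p_I(i),\min_{J\ne I}p_J(i)\big),$$

except that $\sigma_{iI}=0$ for all $I$ if one of the sketches is $\{i\}$. For sampled $I$, put $w^I_{ij}=\Delta_{ij}/(N_Ip_I(i))$. The linear program of the tuple maximizes

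$$\frac1n\sum_i\Big(\sum_I\sigma_{iI}x_{iI}-5e_i\Big)$$

over $x,e\ge0$, subject to the following constraints.

- (C1) $\sum_Ix_{jI}=1$ for all $j$, and $x_{jI}=1$ for $j\in H_I$. For explicit $I$, $x_{jI}=0$ for $j\notin H_I$.
- (C2) For sampled $I$, $\max\{m,N_I\}\le\sum_jx_{jI}\le\lfloor(1+\gamma)N_I\rfloor$.
- (C3) For sampled $I$ and all $i$, $|\sum_jw^I_{ij}x_{jI}-1|\le e_i$.
- (C4) For sampled $I$, $x_{jI}=0$ if $j\notin H_I$ and $\max_iw^I_{ij}>4/t$.

Let $\lambda$ be the largest optimal value among the feasible programs. We say that $\Delta$ has *$T$ types* if the points are divided into $T$ classes such that every class-preserving permutation preserves $\Delta$. Every matrix has $n$ types.

**Proposition 3.** *If $Km\le n$, then $|\lambda-\mathrm{OPT}_{K,m}|\le40\gamma$. Suppose $\Delta$ has $T$ types and is given by its class sizes and its table of distances between and within classes, which are rationals of at most $L$ bits. Then $\lambda$ is computable in $(T+L+\log n)^{O(K^2/\gamma^2)}$ time for fixed $K$ and $\gamma$.*

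**Proof.** *Integral solutions.* Let $(x,e)$ be feasible with $x$ integral. Then $x$ defines clusters $C_1,\dots,C_K$ of size at least $m$. Explicit profiles give the exact means used in the silhouette.

For sampled $J$, the number $N_J^{-1}\sum_{j\in C_J}\Delta_{ij}$ has relative error at most $e_i$ with respect to $p_J(i)$, by (C3). It has relative error at most $\gamma$ with respect to $D(i,C_J\setminus\{i\})$, because both $|C_J|/N_J$ and $(|C_J|-1)/N_J$ lie in $[1-\gamma,1+\gamma]$. Taking minima preserves bounds on relative errors. Two applications of Lemma 1 give

$$|s(i)-\sigma_{iI}|\le4e_i+4\gamma\qquad(i\in C_I).\tag{1}$$

*Upper bound on $\lambda$.* Take a feasible $(x,e)$ of value $\lambda$ and round $x$ to $X$ by Fact 1. Then $X$ satisfies (C1), (C2) and (C4). Let $e'\ge0$ be minimal such that $(X,e')$ satisfies (C3).

By (C4), every fractional $x_{jI}$ has $0\le w^I_{ij}\le4/t$. Since covariances are non-positive,

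$$\operatorname{Var}\sum_jw^I_{ij}X_{jI}\le\frac4t\sum_jw^I_{ij}x_{jI}\le\frac4t(1+e_i).$$

The expected largest deviation among these sums is at most the square root of the sum of their variances. Thus

$$\mathbb Ee_i'\le e_i+\sqrt{4K(1+e_i)/t}\le e_i+2\gamma(1+e_i).$$

By (1) and $8\gamma\le1$, the expected ASW of $X$ is at least $\lambda-12\gamma$. Hence $\lambda\le\mathrm{OPT}_{K,m}+12\gamma$.

*Lower bound on $\lambda$.* Take an optimal clustering, with indicator matrix $x$. Sketch its clusters of size at most $t$ explicitly. For a larger cluster $C$, choose the sketch as follows.

- Let $c$ minimize $D(\cdot,C)$ over all $n$ points, and put $r_0=D(c,C)>0$.
- Let $H$ consist of the $t$ members farthest from $c$.
- Choose $N$ in the size grid with $N\le|C|\le\lfloor(1+\gamma)N\rfloor$.
- Choose $r\in[(1-\gamma)r_0,r_0]$. This is possible because $r_0/\max_{h\in H}\Delta_{ch}\in[1/n,1]$.
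- Draw $j_1,\dots,j_t$ independently from $C$, with probabilities $\Delta_{cj}/(|C|r_0)$.

Constraints (C1) and (C2) hold. The variables $Z_{iu}=(\Delta_{ij_u}-\Delta_{ic})/\Delta_{cj_u}$ lie in $[-1,1]$. Therefore $p(i)\ge\max\{r,\Delta_{ic}-r\}$, and so $\Delta_{ic}\le2p(i)$. For $j\in C\setminus H$ we have $\Delta_{cj}\le|C|r_0/t$. Since $|C|>t$, it follows that

$$\Delta_{ij}\le\Delta_{ic}+\Delta_{cj}\le\frac{|C|\,p(i)}t\Big(2+\frac1{1-\gamma}\Big)\le\frac{4Np(i)}t.$$

This proves (C4).

Next, $D(i,C)=\Delta_{ic}+r_0\mathbb EZ_{i1}$. Put $\xi_{iC}=|t^{-1}\sum_uZ_{iu}-\mathbb EZ_{i1}|$, so that $\mathbb E\xi_{iC}^2\le1/t$. Because $D(i,C)\ge r_0\ge r$, taking the maximum with $r$ in the profile cannot increase its error. Hence

$$|p(i)-D(i,C)|\le r\xi_{iC}+(r_0-r)\le p(i)\Big(\xi_{iC}+\frac\gamma{1-\gamma}\Big).$$

The sum in (C3) equals $(|C|/N)\,D(i,C)/p(i)$. So (C3) holds with $e_i=2.3\gamma+1.1\max_C\xi_{iC}$, where $\xi_{iC}=0$ for explicit sketches. As $\mathbb E\max_C\xi_{iC}\le\sqrt{K/t}\le\gamma$, some outcome of the draws has $\frac1n\sum_ie_i\le4\gamma$. By (1), its objective value is at least $\mathrm{OPT}_{K,m}-9\cdot4\gamma-4\gamma=\mathrm{OPT}_{K,m}-40\gamma$.

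*Running time.* A tuple names at most $K(2t+1)$ points. By symmetry, we may take them from the first $K(2t+1)$ points of each class. This leaves $(TKt)^{O(Kt)}(\gamma^{-1}\log n)^{O(K)}$ tuples.

Each program is invariant under permutations of the unnamed points within a class. By averaging, we may require the variables of these points to be equal. The program then has $O(K(T+Kt))$ variables and distinct constraints, and it can be built and solved in time polynomial in $T+L+\log n$. □

The next proposition shows that few types suffice when all clusters are large.

**Proposition 4.** *Fix $\alpha\in(0,1/2]$ and $\gamma\in(0,1/10]$. Let $m\ge\max\{\alpha n,1/\gamma\}$, and let the entries of $\Delta$ be integers of at most $L$ bits. In $O(n^2)$ time one can compute a metric $\Delta'$ with positive off-diagonal entries and $O(L^{1+2/\alpha})$ types such that*

$$|\mathrm{ASW}(\mathcal C,\Delta')-\mathrm{ASW}(\mathcal C,\Delta)|\le52\gamma/\alpha^2$$

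*for every clustering $\mathcal C$ whose clusters have at least $m$ points. The entries of $\Delta'$ are rationals of $O(L+\log n)$ bits.*

**Proof.** *Anchors.* Let $F_i$ consist of $i$ and its $\lceil m/2\rceil-1$ nearest neighbors, and put $\tau_i=\max_{j\in F_i}\Delta_{ij}>0$. Scan the points by non-decreasing $\tau_i$. Make $i$ an *anchor* if $F_i$ is disjoint from the sets of all earlier anchors. There are at most $2/\alpha$ anchors, and every $i$ has an anchor $\pi(i)$ with $\Delta_{i\pi(i)}\le2\tau_i$.

Fewer than $m/2$ points are at distance less than $\tau_i$ from $i$. So for every set $C$ with $|C|\ge m$,

$$\tau_i\le2D(i,C),\qquad D(\pi(i),C)\le5D(i,C).\tag{2}$$

*Classes.* Define $M$ by $\Delta_{ij}=\Delta_{\pi(i)j}+2\tau_iM_{ij}$. The triangle inequality gives $|M_{ij}|\le1$, so Fact 2 yields a matrix $A$ and sets $S_k,T_k$.

Consider the function $i\mapsto\tau_i$ and, for each anchor $z$, the function $i\mapsto\Delta_{zi}$. Sort the values of each function and split them greedily into $O(L)$ groups, within which values differ by a factor of at most $1+\gamma$. Zero forms its own group. Put two points in the same class if they have the same anchor, belong to the same sets $S_k,T_k$, and fall in the same group for every function. This gives $O(L^{1+2/\alpha})$ classes.

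Let $\Pi$ be the orthogonal projection onto the vectors that are constant on classes. Then $\Pi\Delta\Pi$ replaces every block of $\Delta$ by its mean. Let $\Delta'$ be this matrix with its diagonal set to zero. Its off-diagonal entries are positive. Averaging the triangle inequality over independent representatives of three classes shows that $\Delta'$ is metric. With linear-time selection for the sets $F_i$, all these steps take $O(n^2)$ time.

*Error.* Put $E=\Pi M\Pi-M$. Since $\Pi A\Pi=A$, we have $\|E\|\le2\gamma n$. If $i',j'$ lie in the classes of $i,j$, then $\Delta_{i'j'}$ differs from $\Delta_{\pi(i)j}+2\tau_iM_{i'j'}$ by at most $\gamma(\Delta_{\pi(i)j}+2\tau_i)$. Averaging over $i',j'$ gives

$$|(\Pi\Delta\Pi)_{ij}-\Delta_{ij}-2\tau_iE_{ij}|\le\gamma(\Delta_{\pi(i)j}+2\tau_i).$$

The deleted diagonal entry in row $i$ is at most $2(1+\gamma)\Delta_{i\pi(i)}\le5\tau_i$. Write $D'$ for means taken in $\Delta'$. Averaging over $j\in C$ and using (2),

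$$\Big|\frac{D'(i,C)}{D(i,C)}-1\Big|\le9\gamma+\frac{10}m+\frac4m|(E\mathbf 1_C)_i|.$$

The ratio on the left is unchanged if $i$ is removed from $C$. Let $e_i$ be the maximum of the right side over $C\in\mathcal C$. There are at most $1/\alpha$ clusters, and $\|E\mathbf 1_C\|_1\le n\|E\|\le2\gamma n^2$. Thus

$$\frac1n\sum_ie_i\le19\gamma+8\gamma/\alpha^2\le13\gamma/\alpha^2.$$

Lemma 1 completes the proof. □

Together, the two propositions give our main result.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $\Delta$ be metric with integer entries of at most $L$ bits.*

*(a) Fix $\alpha\in(0,1/2]$. For $m\ge\alpha n$, a deterministic algorithm computes $U$ with*

$$\mathrm{OPT}_m\le U\le\mathrm{OPT}_m+\varepsilon$$

*in $O(n^2)+(L+\log n)^{O(1)}$ time, where the constants depend only on $\alpha$ and $\varepsilon$. For $L=n^{o(1)}$, this is $O(n^2)$.*

*(b) Fix $K\ge2$. For any $m\le n/K$, a deterministic algorithm computes $U$ with $\mathrm{OPT}_{K,m}\le U\le\mathrm{OPT}_{K,m}+\varepsilon$ in $(n+L)^{O(K^2/\varepsilon^2)}$ time.*

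**Proof.** First replace each off-diagonal entry by $Q\Delta_{ij}+1$, where $Q=\lceil n/\gamma\rceil$. The new matrix is metric, with positive off-diagonal entries of $L+O(\log n)$ bits. The silhouette of a non-singleton becomes $(b-a)/(\max\{a,b\}+1/Q)$. Since $\max\{a,b\}$ is either zero or at least $1/n$, it changes by at most $\gamma$.

For (b), take $\gamma=1/\lceil82/\varepsilon\rceil$ and apply Proposition 3 with $T=n$.

For (a), choose $\gamma$ with $41\gamma+52\gamma/\alpha^2\le\varepsilon/2$. If $m<1/\gamma$, then $n$ is bounded and we enumerate all clusterings. Otherwise, apply Proposition 4. Then apply Proposition 3 to $\Delta'$ for each $K$ with $2\le K\le n/m\le1/\alpha$, and take the largest value.

In both cases we obtain the optimum up to an error of $\varepsilon/2$. Adding $\varepsilon/2$ gives $U$. □

For an extra $O(n^2\log n)$ time, we may return $\min\{U,\mathtt{UB}_m\}$. This keeps the guarantee and is never worse than the bound of [1].

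## 5. Evaluation

Our evaluation is mathematical. We first compare the bounds on two explicit datasets, and then show that the hypotheses of Section 4 cannot simply be removed.

### 5.1. Synthetic data

*Equally spaced points.* Let $\Delta_{ij}=|i-j|$. Every point has a neighbor at distance 1, and its mean distance to the other points is at least $n/4$. So $q(i,2)\le4/n$ and $\mathtt{UB}_1\ge1-4/n$.

An admissible ball extends $h\ge1$ steps in one direction and $g\le h$ steps in the other. It omits a point at distance $h+1$, so $\rho\le h+1<3\rho$. Therefore

$$W(c,\rho)\ge1+\frac{13}8\Big(h+\frac{g(g+1)}{h+1}\Big)\ge1+\frac{13}8\Big(h+\frac{g^2}h\Big)\ge1+h+g,$$

where the last step uses $h+g^2/h\ge2g$. Thus the all-ones vector is feasible, and Algorithm 1 returns $U\le20/21$ for every $n$. In particular, $1-\mathtt{UB}_1$ underestimates $1-\mathrm{OPT}_1$ by a factor of at least $n/84$.

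*A two-distance metric.* Let $n\equiv1\pmod4$ be prime, and let $Q_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. This symmetric matrix satisfies the classical identity $Q^2=nI-\mathbf 1\mathbf 1^\top$, so $\|Q\|=\sqrt n$. Put $\Delta_{ij}=(3-Q_{ij})/2$ for $i\ne j$. Half of the off-diagonal entries in each row are 1 and half are 2. Taking $k=(n+1)/2$ gives $\mathtt{UB}_m\ge1/2$ for every $m$.

If all clusters have at least $m\ge2$ points, then $s(i)\le|b(i)-a(i)|\le\frac1m\sum_C|(Q\mathbf 1_C)_i|$. Moreover, $\|Q\mathbf 1_C\|_1\le n\sqrt{|C|}\le n|C|/\sqrt m$. Hence $\mathrm{OPT}_m\le n/m^{3/2}$. For $m\ge\alpha n$, Theorem 2 therefore returns at most $\varepsilon+o(1)$, while $\mathtt{UB}_m$ stays at or above $1/2$.

### 5.2. Hard datasets

We use the fact that the size of a maximum cut in a simple graph is NP-hard to approximate within any fixed factor below $17/16$ ([18]; see [19] for the removal of weights).

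**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds unless* P = NP. *Fix $\delta\in(0,1)$, $\theta\in[1,17/16)$ and a threshold $m=m(n)\le n^{1-\delta}$. On metric inputs with $\mathrm{OPT}_m>0$, no polynomial-time upper bound $U\ge\mathrm{OPT}_m$ always satisfies $U\le\theta\,\mathrm{OPT}_m$, and none always satisfies $U\le\mathrm{OPT}_m+\varepsilon_0$. For $m=1$, this holds even for Euclidean distances in unrestricted dimension.*

**Proof.** *Construction.* Let $G_0$ be a simple graph without isolated vertices, and let $\mu\ge1/2$ be the fraction of its edges in a maximum cut. Fix a rational $\eta\in(0,1/4]$ and put $t=\lceil6/\eta^2\rceil$. Form $G=(V,E)$ by replacing each vertex with $t$ vertices and each edge with $K_{t,t}$. Then $|V|/|E|\le2/t$. The maximum cut fraction is still $\mu$, as one sees by choosing a random representative of each original vertex.

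The dataset consists of $r$ copies of every edge of $G$. With $r=|E|^{\lceil1/\delta\rceil}$ we have $r\ge n^{1-\delta}\ge m$. For $m=1$, we take $r=1$ instead. Call two points *adjacent* if their edges share exactly one endpoint. Adjacent points are at distance $1-\eta$, and all other pairs are at distance 1. This is a metric.

For $r=1$, the adjacency matrix $A$ of the points is that of a line graph, so $A+2I$ is positive semidefinite. Then $\frac12(I+(2\eta-\eta^2)A)$ is a Gram matrix, and it realizes these distances in Euclidean space.

For a point $i$ in a non-singleton cluster, let $\mathrm{in}(i)$ be the fraction of the other members that are adjacent to $i$. Let $\mathrm{out}(i)$ be the largest fraction of points adjacent to $i$ in any other cluster. Then

$$s(i)=\frac{\eta\,(\mathrm{in}(i)-\mathrm{out}(i))}{\max\{a(i),b(i)\}},\qquad1-\eta\le\max\{a(i),b(i)\}\le1.$$

We claim that

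$$\eta(\mu-\eta)\le\mathrm{OPT}_m\le\frac{\eta(\mu+3\eta)}{1-\eta}.\tag{3}$$

*Lower bound.* Let $S\subseteq V$ arise from one side of a maximum cut of $G_0$. Every vertex of $S$ meets at least $t$ cut edges. Assign each edge meeting $S$, with all its copies, to one of its endpoints in $S$. This gives one star-shaped cluster for each vertex of $S$. The remaining edges, if any, form one more cluster. All clusters have at least $r$ points.

Points in stars have $\mathrm{in}\ge1-1/t$. In a star centered outside $\{u,v\}$, at most a fraction $2/t$ of the points are adjacent to $uv$. The same holds for the additional cluster, since its edges split into copies of $K_{t,t}$. Therefore $\mathrm{in}-\mathrm{out}\ge1-3/t$ on cut edges, and $\mathrm{in}-\mathrm{out}\ge-2/t$ on all other edges. The ASW is at least $\eta(\mu-3/t)\ge\eta(\mu-\eta)$.

*Upper bound.* Take any clustering. Let $P_C(v)$ be the fraction of points in $C$ whose edge contains $v$, so that $\sum_vP_C(v)=2$. Let $P_C(uv)$ be the fraction that are copies of $uv$. Choose $C_v$ to maximize $P_C(v)$, and put

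$$x_v=P_{C_v}(v),\qquad g_{uv}=x_u(1-x_v)+x_v(1-x_u),\qquad\zeta_{uv}=P_{C_u}(uv)+P_{C_v}(uv).$$

If each vertex $v$ is selected independently with probability $x_v$, then $uv$ is cut with probability $g_{uv}$. So the mean of $g$ over $E$ is at most $\mu$. Also, $\sum_{uv\in E}\zeta_{uv}\le|V|$. Call $uv$ *exceptional* if $P_{C_u}(v)>\eta$ or $P_{C_v}(u)>\eta$. There are at most $2|V|/\eta$ exceptional edges.

Let $i$ be a copy of a non-exceptional edge $uv$ in a non-singleton cluster $C$. Then $\mathrm{in}(i)\le\min\{1,P_C(u)+P_C(v)\}$. For each $w\in\{u,v\}$ with $C_w\ne C$, we have $\mathrm{out}(i)\ge x_w-\zeta_{uv}$. Up to symmetry, there are two cases.

- Suppose $C\notin\{C_u,C_v\}$ and $x_u\ge x_v$. Then $\mathrm{in}(i)-\mathrm{out}(i)\le\min\{1-x_u,x_v\}+\zeta_{uv}$. The minimum is at most the convex combination $x_v(1-x_u)+(1-x_v)x_v$, which is at most $g_{uv}$.
- Suppose $C=C_u$. Then $P_C(v)\le\eta$, so $\mathrm{in}(i)\le x_u+\eta$. Either $C_v\ne C$ or $x_v\le\eta$, so $\mathrm{out}(i)\ge x_v-\eta-\zeta_{uv}$. Finally, $x_u-x_v\le g_{uv}$.

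In both cases, $s(i)\le\frac\eta{1-\eta}(g_{uv}+2\eta+\zeta_{uv})$. This also holds for singletons. Copies of exceptional edges have $s(i)\le\frac\eta{1-\eta}$. Averaging and using $(1+2/\eta)|V|/|E|\le\eta$ proves (3).

*Conclusion.* As $\eta\to0$, the ratio of the two ends of (3) tends to 1, uniformly in $\mu\ge1/2$. For a small enough fixed $\eta$, a $\theta$-approximation of $\mathrm{OPT}_m$ therefore approximates $\mu$ within a factor below $17/16$.

For the additive statement, fix such an $\eta$ for $\theta=33/32$ and take $\varepsilon_0=\eta/128$. Since $\mathrm{OPT}_m\ge\eta/4$, additive error $\varepsilon_0$ implies ratio at most $33/32$. □

**Proposition 5.** *Assume* P ≠ NP *and allow arbitrary dissimilarity matrices. For no constant $\kappa>0$ does a polynomial-time bound $U\ge\mathrm{OPT}_1$ always satisfy $1-\mathrm{OPT}_1\le\kappa(1-U)$. Moreover, for some $\varepsilon_1>0$, no polynomial-time bound is always within $\varepsilon_1$ of $\mathrm{OPT}_{n/3}$.*

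**Proof.** By [20], there is $\beta>0$ such that, for 5-regular graphs $G$, it is NP-hard to distinguish two cases: $G$ is 3-colorable, or every 3-coloring leaves at least a fraction $\beta$ of the edges monochromatic. Let $\Delta$ be the adjacency matrix of the Cartesian product of $G$ with a triangle, together with one disjoint triangle. All degrees are at most 7.

If $G$ is 3-colorable, cyclic shifts of its coloring give a proper coloring of the new graph with three classes of size $n/3$. Every vertex lies in a triangle, so $a(i)=0<b(i)$ for all $i$. Hence $\mathrm{OPT}_1=\mathrm{OPT}_{n/3}=1$.

Conversely, an ASW of 1 forces $a(i)=0<b(i)$ everywhere. The clusters are then independent sets. There are at most three of them, because a vertex of the extra triangle has a neighbor in every other cluster. So $G$ is 3-colorable. A bound as in the first claim satisfies $U\ge1$ exactly when $\mathrm{OPT}_1=1$, so it would distinguish the two cases.

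For $m=n/3$ there are at most three clusters. In the second case, a fixed positive fraction of the points therefore have a neighbor in their own cluster. These points have $a(i)\ge1/n$ and $b(i)\le21/n$, and hence $\ell(i)\ge1/21$. So $\mathrm{OPT}_{n/3}$ is bounded away from 1. □

### 5.3. Discussion

For metric data, Theorems 2 and 3 show that the minimum cluster size governs the achievable accuracy. Every fixed accuracy is available for $m=\Omega(n)$, and some fixed accuracy is NP-hard for $m\le n^{1-\delta}$. Theorem 3 also implies that the factor 21 in Theorem 1 cannot be reduced to $1+\varepsilon_0$, since that would give $U-\mathrm{OPT}_1\le\varepsilon_0(1-U)\le\varepsilon_0$.

## 6. Summary

### 6.1. Limitations

*Large constants.* The constants in Theorem 2 grow very quickly with $1/\alpha$, $K$ and $1/\varepsilon$. We do not claim that these algorithms are practical, and we report no numerical experiments.

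*Range of the global bound.* The new term in Algorithm 1 lies in $[20/21,1]$. It can therefore lower $\mathtt{UB}_1$ only when $\mathtt{UB}_1>20/21$, as happens for equally spaced points.

*Metric data.* The guarantees cover Euclidean and Manhattan distances in any dimension. They do not cover cosine dissimilarity, which can violate the triangle inequality.

### 6.2. Conclusion

For metric data, an efficiently computable upper bound on the ASW can come with a guarantee of its own accuracy. Under a linear minimum cluster size, the error can be made smaller than any fixed constant in quadratic time. Without constraints, the distance of the optimum from 1 can be determined up to a constant factor in the running time of [1]. Natural next steps are to find the best such factor, to extend Theorem 1 to every $m$, and to decide whether the unconstrained problem admits arbitrary accuracy in fixed Euclidean dimension.
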